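# Exact and Minimax-Optimal Anomaly Detection in Time Series of Graphs with a Common Subspace

Claude

*Autonomous unpublished manuscript*

## Abstract

We test whether two consecutive graphs have the same distribution, in a series of $m$ random graphs on $n$ vertices that share a $d$-dimensional invariant subspace. Chen et al. (2020) proved that a spectral test is consistent when the degrees exceed $\log n$, the individual graphs have large eigenvalues, and the Frobenius norm of the change diverges. We give a test whose level holds at every sample size, and we determine the minimax separation. Let $\rho$ bound the edge probabilities, and let $\lambda^2$ be the least eigenvalue of the sum of the squared score matrices. For fixed dimension and coherence, the separation drops from order $\min\{\sqrt{n\rho},n\rho\}$ to order $\min\{\sqrt\rho,n\rho\}$ as $\lambda^2$ crosses a constant-factor window around $\rho(n+\sqrt{mn})$. One test attains both rates without knowing $\rho$ or $\lambda$. The result has no logarithmic factors and no restriction on $m$, the degrees or the condition numbers. A polynomial-time version attains the faster rate when $\lambda^2\gtrsim\rho n\sqrt m$. A studentized version has the local power of the Wald test that knows the subspace.

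## 1 Introduction

Suppose that graphs $\mathcal G^{(1)},\dots,\mathcal G^{(m)}$ are observed on the vertex set $[n]$, and that we want to know whether their distribution changes between times $t$ and $t+1$. The question arises in monitoring communication records or neural activity, where one snapshot may contain few edges but the series is long. If the graphs share latent structure, the other snapshots indicate the directions in which a change can occur. We determine when this information helps, and by how much.

Chen et al. (2020) study the problem in the common subspace independent edge (COSIE) model of Arroyo et al. (2021), using multiple adjacency spectral embedding (MASE). Their main theorem shows that an unspecified constant threshold gives asymptotic level $\alpha$. It gives consistency when the distance between the two score matrices tends to infinity. The strongest result we know for this hypothesis is due to Zheng and Tang (2022), who obtain central and noncentral chi-square limits. They assume average degree at least of order $\log n$ and a well-conditioned score matrix for every graph. In block models, Su et al. (2024) allow singular score matrices, but they keep logarithmic degrees and their limit theorem contains a bias term. Recent work also covers generalized latent space models (Liu et al., 2026), equality of subspaces (Brahma et al., 2026) and autoregressive networks (Zhu, 2026).

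A second line of work compares two graphs without an auxiliary series. Ghoshdastidar et al. (2020) and Jin et al. (2024) establish detection limits in that setting. Auerbach (2022) calibrates matrix norms by randomly exchanging edges between the two graphs. We use his calibration and his semidefinite statistic. We also use the idea of learning a projection from held-out edges, as in MacDonald et al. (2024). A third line studies recovery of the shared structure itself (Lei and Lin, 2023; Lei et al., 2023; Xie, 2024; Agterberg, 2026).

We prove three results. Theorem 1 gives finite-sample level and an explicit power bound. Under the hypotheses of Chen et al. (2020), it reduces the required change by a factor $\sqrt\rho$. It also applies to graphs whose degrees tend to zero. Theorem 2 shows that both the separation and the signal condition are optimal up to constants, for fixed dimension and coherence. Theorem 3 extends chi-square local power to this weaker signal condition.

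Section 2 sets out the model, and Section 3 constructs the tests. Section 4 states the results, and Section 5 discusses their limitations. The proofs are in the Appendix.

## 2 Setup

### 2.1 Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\langle\cdot,\cdot\rangle$ for the trace inner product and $\preceq$ for the semidefinite order. For a square matrix $M$, $\operatorname{Diag}(M)$ is its diagonal part and $\operatorname{off}(M)=M-\operatorname{Diag}(M)$. Subscripts $I,J\subseteq[n]$ select submatrices. We put $\|M\|_{\infty\to1}=\max x^\top My$, with the maximum over sign vectors $x,y$. Unless stated otherwise, $C$ is an absolute constant that may change from line to line.

**Definition 1** (*COSIE model*; Arroyo et al., 2021). Let $V\in\mathbb R^{n\times d}$ have orthonormal columns. Let $R^{(1)},\dots,R^{(m)}$ be symmetric $d\times d$ *score matrices* such that each $P^{(u)}=VR^{(u)}V^\top$ has entries in $[0,1]$. The symmetric hollow matrices $A^{(1)},\dots,A^{(m)}$ follow the COSIE model if the variables $A^{(u)}_{ij}\sim\operatorname{Bernoulli}(P^{(u)}_{ij})$, for $i<j$ and $u\in[m]$, are independent.

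The score matrices may be singular or indefinite.

### 2.2 Signal Strength in a Time Series of Graphs

Throughout, $m\ge2$, $0<\rho\le1$, and
$$\max_{u,i,j}P^{(u)}_{ij}\le\rho,\qquad \max_i\|V_i\|^2\le k/n,\tag{1}$$
where $V_i\in\mathbb R^d$ is the $i$th row of $V$. Necessarily $k\ge d$. The usual bounded coherence assumption is $k=O(d)$.

Fix $t<m$ and put
$$\Delta=R^{(t)}-R^{(t+1)},\qquad r=\|\Delta\|_F,\qquad G=\sum_{u=1}^m(R^{(u)})^2 .$$
We test $H_0:\Delta=0$ against $H_a:\Delta\neq0$. For $\Delta\ne0$, let $\lambda_\Delta$ be the largest number such that
$$\lambda_\Delta^2\,\Delta^2\preceq r^2G.$$
It measures the signal of the whole series in the directions of the change. Since $\Delta^2\preceq r^2\,\mathrm{Id}$, we have $\lambda_\Delta^2\ge\lambda_{\min}(G)$. We compare it with
$$\tau=\rho\,(n+\sqrt{mn}),\qquad \tau'=\rho\, n\sqrt m .$$

## 3 Methodology

The procedure has two steps. We split the vertices into sets $I$ and $J$ and compute a joint embedding from the edges between them. We then look for a change among the edges inside $I$.

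Fix $\pi\in(0,1/2]$. Place each vertex in $J$ independently with probability $\pi$, and let $I=[n]\setminus J$. If either set has fewer than $d$ vertices, accept $H_0$. Put $\kappa=2k/(\pi n)$ and
$$\mathcal F_I=\{\Pi\in\mathbb R^{I\times I}:\ 0\preceq\Pi\preceq \mathrm{Id},\ \operatorname{tr}\Pi\le d,\ \max_i\Pi_{ii}\le\kappa\}.$$
Define $\mathcal F_J$ in the same way. These sets add a leverage constraint to the Fantope relaxation of projection matrices (Vu et al., 2013).

We arrange the blocks $A^{(u)}_{IJ}$ in a matrix $Y$, and choose a class $\mathcal K$, in one of two ways.

- **Vertex form:** $Y=[A^{(1)}_{IJ}\,|\cdots|\,A^{(m)}_{IJ}]$ and $\mathcal K=\mathcal F_I$.
- **Edge form:** the rows of $Y$ are indexed by $I\times J$, column $u$ lists the entries of $A^{(u)}_{IJ}$, and $\mathcal K=\{\Pi\otimes\Pi':\Pi\in\mathcal F_I,\ \Pi'\in\mathcal F_J\}$.

The unknown edge variances bias the diagonal of $YY^\top$. As in heteroskedastic PCA (Zhang et al., 2022), we delete this diagonal and impute it iteratively. Zhou and Chen (2023) removed the condition number from that method by deflation. We remove it by an update whose signal error is quadratic in the residual.

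> **Algorithm 1: Joint embedding.**
> **Input:** $Y$ and $\mathcal K$.
> 1. Set $M_0=\operatorname{off}(YY^\top)$ and $L=\lceil\log_2(mn^2)\rceil$.
> 2. For $l=0,\dots,L$, choose $K_l\in\arg\max_{K\in\mathcal K}\langle M_l,K\rangle$ and set
> $$M_{l+1}=M_0+\operatorname{Diag}(K_lM_l+M_lK_l-K_lM_lK_l).$$
>
> **Output:** $\widehat\Pi=K_L$ in the vertex form. In the edge form, $\widehat\Pi\in\mathcal F_I$ is the first factor of $K_L$.

For $D=A^{(t)}-A^{(t+1)}$, define
$$T_0(D)=\max_{\|a_i\|,\|b_j\|\le1}\ \sum_{i\in I,\,j\in J}D_{ij}\langle a_i,b_j\rangle,\qquad T_1(D)=\|\widehat\Pi D_{II}\widehat\Pi\|_F^2,$$
where $a_i,b_j\in\mathbb R^n$. When $\widehat\Pi$ is a projection, $T_1$ is the squared distance between estimated score matrices, as in Chen et al. (2020). The statistic $T_0$ retains power when the embedding fails.

> **Algorithm 2: Anomaly detection by edge exchange.**
> **Input:** $D$, $\widehat\Pi$, a level $\alpha\in(0,1)$ and an integer $B\ge4/\alpha$.
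> 1. For $b=1,\dots,B$, form $D^{(b)}$ by multiplying each pair $D_{ij}=D_{ji}$ by an independent uniform sign.
> 2. Keeping $\widehat\Pi$ fixed, compute for $j=0,1$
> $$p_j=\frac{1+\#\{b:T_j(D^{(b)})\ge T_j(D)\}}{B+1}.$$
>
> **Output:** reject $H_0$ if $\min\{p_0,p_1\}\le\alpha/2$.

The procedure uses $d$ and $k$, but neither $\rho$ nor any eigenvalue. The vertex form consists of semidefinite programs and runs in polynomial time. The edge form requires a nonconvex maximization.

## 4 Theory

Set $w=k^4\tau$ for the edge form and $w=k\tau'$ for the vertex form.

**Theorem 1.** *Assume the COSIE model and (1). Run either form of the test with $\pi=1/2$.*

*(a) If $\Delta=0$, then $\mathbb P(\text{reject})\le\alpha$ for all $n$ and $m$. This holds for any independent-edge graphs with $P^{(t)}=P^{(t+1)}$, even without (1) or a common subspace.*

*(b) If $\Delta\ne0$, then*
$$\mathbb P(\text{accept})\le C\,\frac{kd}{n}+C\min\left\{\frac{\sqrt w}{\lambda_\Delta}+\frac{\rho d}{\alpha r^2},\ \ \frac{k\sqrt{n\rho}}{\alpha r}\right\}.$$

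In particular, the test is consistent when $kd=o(n)$, $\lambda_\Delta^2/w\to\infty$ and $r/\sqrt{\rho d}\to\infty$.

To compare with Theorem 1 of Chen et al. (2020), fix $d$. Their delocalization assumption bounds $k$. Let $\delta_u$ be the largest row sum of $P^{(u)}$, let $\delta_*=\max_u\delta_u$, and let $\sigma_u$ be the least singular value of $R^{(u)}$. They assume
$$\min_u\delta_u=\omega(\log n),\qquad m^{-1}\sum_u\delta_u/\sigma_u^2=O(1/\delta_*).$$
Since $\sigma_u\le\delta_u$, the mean of $1/\sigma_u$ is $O(1/\delta_*)$. Hence $\lambda_{\min}(G)\ge\sum_u\sigma_u^2\gtrsim m\delta_*^2$. The largest edge probability satisfies $\rho\le k\delta_*/n$, so
$$\lambda_{\min}(G)/\tau'\gtrsim\sqrt m\,\delta_*\to\infty .$$
Under their hypotheses, the polynomial-time test is therefore consistent as soon as $r/\sqrt\rho\to\infty$. Their theorem requires $r\to\infty$.

**Example 1.** Consider a multilayer block model with a fixed number of balanced blocks and connectivity matrices $\rho\mathbf B^{(u)}$. Suppose $\lambda_{\min}(\sum_u(\mathbf B^{(u)})^2)\asymp m$ and $n^2\rho\to\infty$. Then $\lambda_{\min}(G)\asymp mn^2\rho^2$. Changes with
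$$\|\mathbf B^{(t)}-\mathbf B^{(t+1)}\|_F\gg(n^2\rho)^{-1/2}$$
are detected by the edge form if $mn\rho\to\infty$, and by the vertex form if $\sqrt m\,n\rho\to\infty$. For $\rho=n^{-3/2}$ and $m=n$, almost all vertices of each graph are isolated, yet the edge form detects any relative change of order larger than $n^{-1/4}$. The results of Zheng and Tang (2022) and Su et al. (2024) require $n\rho\gtrsim\log n$.

### 4.1 Detectability Analysis

We next ask whether any test can do better.

**Definition 2** (*Minimax separation*). Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. Let $\Theta(\lambda)$ be the set of COSIE parameters satisfying (1) and $\lambda_{\min}(G)\ge\lambda^2$. The separation $r^*$ is the infimum of all $x>0$ for which some test satisfies, throughout $\Theta(\lambda)$:

1. $\mathbb P(\text{reject})\le\alpha$ whenever $\Delta=0$;
2. $\mathbb P(\text{accept})\le\beta$ whenever $r\ge x$.

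**Theorem 2.** *There are $c,C>0$, depending only on $\alpha$ and $\beta$, such that the following holds whenever $k\ge2d$, $n\ge Ckd$ and $0<\lambda\le\sqrt m\,n\rho/(16d)$.*

*(a) If $\lambda^2\ge Ck^4\tau$, then*
$$c\min\{\sqrt{\rho d},\,n\rho\}\le r^*\le C\min\{\sqrt{\rho d},\,n\rho\}.$$

*(b) If $d\ge2$ and $\lambda^2\le c\,\tau/d$, then*
$$\frac cd\min\{\sqrt{n\rho},\,n\rho\}\le r^*\le Ck\min\{\sqrt{n\rho},\,n\rho\}.$$

*The edge form of the test attains both upper bounds.*

Some upper limit on $\lambda$ is needed, because $\Theta(\lambda)$ is empty for $\lambda>\sqrt m\,n\rho$. Also $r\le n\rho$ always, so a separation of order $n\rho$ means that changes of the largest possible order can escape detection.

For fixed $d\ge2$ and $k$, and $n\rho\ge1$, the separation changes by a factor of order $\sqrt n$ while $\lambda$ changes by a constant factor. The lower bound in (a) holds even if $V$ is known. The rate in (b) is the one found by Ghoshdastidar et al. (2020), up to a logarithm, for the spectral norm and an unstructured pair of graphs. Thus, in order of magnitude, the series is as useful as knowledge of $V$ above the threshold and gives no worst-case gain below it.

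**Example 2.** Let $d=2$ and $\rho\asymp1$, and suppose the weaker direction has strength $x$ in each graph, so that $\lambda^2=mx^2$. The transition from $r^*\asymp\sqrt n$ to $r^*\asymp1$ occurs at $x\asymp(n/m)^{1/2}+(n/m)^{1/4}$. The leading eigenvalue of a dense graph has order $n$. The transition therefore lies outside the scope of any result that assumes bounded condition numbers.

**Remark 1.** The scales $\tau$ and $\tau'$ have counterparts in estimation. Lyu and Xia (2023) find statistical and computational thresholds of these forms for low-rank Gaussian mixtures. Lei et al. (2023) identify the scales $mn\rho$ and $\sqrt m\,n\rho$ in multilayer block models. Agterberg (2026) gives an estimator and a low-degree lower bound at the analogue of $\tau'$ under homoskedastic noise. Those results concern detecting or recovering the shared structure. Theorem 2 concerns a change between two Bernoulli graphs, with that structure as a nuisance parameter.

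### 4.2 Local Power

Splitting the vertices costs a constant factor in Theorem 1. This cost vanishes if $\pi\to0$ slowly.

Let $\widehat V$ contain the $d$ leading eigenvectors of $\widehat\Pi$. For a pair $e=\{i,j\}\subseteq I$, put $\psi_e=\widehat V_i\widehat V_j^\top+\widehat V_j\widehat V_i^\top$. View it as a vector in the space of symmetric $d\times d$ matrices, which has dimension $f=d(d+1)/2$. Define
$$Z=\sum_eD_e\psi_e,\qquad\widehat\Sigma=\sum_eD_e^2\,\psi_e\otimes\psi_e,\qquad T_2(D)=\langle Z,\widehat\Sigma^{+}Z\rangle,$$
where $+$ denotes the pseudoinverse. Compute $p_2$ as in Algorithm 2. Let $\Sigma$ be the covariance of $V^\top DV$ on the same space.

**Theorem 3.** *The test that rejects when $p_2\le\alpha$ has level $\alpha$ for every $n$.*

*Now fix $d$, $k$ and $c_0>0$, and let $n\to\infty$. Suppose that $\Sigma\succeq c_0\rho\,\mathrm{Id}$, $n^2\rho\to\infty$ and $\lambda_{\min}(G)/w\to\infty$. Let $B\to\infty$, and let $\pi\to0$ so slowly that $\pi^2n^2\rho\to\infty$ and $\pi^5\lambda_{\min}(G)/w\to\infty$. If $\langle\Delta,\Sigma^{-1}\Delta\rangle\to\nu\in[0,\infty)$, then*
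$$T_2(D)\xrightarrow{d}\chi^2_f(\nu),\qquad\mathbb P(p_2\le\alpha)\to\mathbb P\big(\chi_f^2(\nu)>\chi^2_{f,1-\alpha}\big).$$

This is the limiting power of the Wald test based on $V^\top DV$ with $V$ and $\Sigma$ known.

## 5 Discussion

### 5.1 Limitations and Extensions

The separation in Theorem 2(a) is sharp in $d$. The location of the transition, and the separation below it, are determined only up to powers of $d$ and $k$. We do not describe the behavior inside the transition window.

For bounded $m$ we have $\tau'\asymp\tau$, so the polynomial-time test reaches the threshold. For growing $m$ it does not. The works in Remark 1 suggest that this gap is intrinsic, but we prove no computational lower bound. Our guarantees concern the new embedding and not MASE itself. Vertex-level anomalies, temporal dependence and numerical performance are not studied here.

### 5.2 Conclusion

For fixed dimension and coherence, the difficulty of graph anomaly detection in the COSIE model is governed by the ratio of $\lambda_{\min}(G)$ to $\rho(n+\sqrt{mn})$. A single randomization test, valid at every sample size, attains the optimal separation on both sides of this threshold.

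## Appendix A: Proofs

### A.1 Known results

**Grothendieck's inequality.** For any real matrix $M$ and vectors $a_i,b_j$ of norm at most one,
$$\Big|\sum_{ij} M_{ij}\langle a_i,b_j\rangle\Big|\le2\|M\|_{\infty\to1}.$$
In particular,
$$|\langle M,\Pi\rangle|\le2\kappa\|M\|_{\infty\to1}\quad\text{if }\Pi\succeq0\text{ and }\max_i\Pi_{ii}\le\kappa.\tag{2}$$
Its use for sparse graphs follows Guédon and Vershynin (2016).

**Symmetrization and contraction** (Boucheron et al., 2013, Chapter 11). Let $Z_i(\theta)$ be independent bounded processes, and let $\varepsilon_i$ be independent uniform signs. Then
$$\mathbb E\sup_\theta\sum_i|Z_i(\theta)|\le\sup_\theta\sum_i\mathbb E|Z_i(\theta)|+2\,\mathbb E\sup_\theta\sum_i\varepsilon_iZ_i(\theta).\tag{3}$$

**The second moment method** (Ingster and Suslina, 2003). Let $\mathbb Q_0$ be a product of $\operatorname{Bernoulli}(p_e)$ laws. Let $\mathbb Q$ be a mixture of product laws with means $p_e+x_e$, where the random vector $x$ is supported on $\{e:0<p_e<1\}$. With $x'$ an independent copy of $x$,
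$$1+\chi^2(\mathbb Q\|\mathbb Q_0)=\mathbb E\prod_e\Big(1+\frac{x_ex_e'}{p_e(1-p_e)}\Big)\le\mathbb E\exp\sum_e\frac{x_ex'_e}{p_e(1-p_e)}.\tag{4}$$
The total variation distance between $\mathbb Q$ and $\mathbb Q_0$ is at most $\sqrt{\chi^2}/2$.

### A.2 Noise bounds

The next lemma uses only variances, which is why no degree condition or logarithm appears in our results.

**Lemma 4.** *Let $E$ have independent, bounded, centered entries of variance at most $\sigma^2$. Suppose it has $q$ columns and its rows are indexed by $[n_1]\times[n_2]$, with $n_1,n_2\le n$. Put $p=n_1n_2$. With maxima over sign vectors,*
$$\mathbb E\max_{x,y}\|E^\top(x\otimes y)\|\le\sigma\sqrt p\,(3\sqrt n+4\sqrt q),\tag{5}$$
$$\mathbb E\max_{x,y,x',y'}(x\otimes y)^\top\operatorname{off}(EE^\top)(x'\otimes y')\le96\,\sigma^2p\,(n+\sqrt{nq}).\tag{6}$$

*Proof.* Write $F(x,y)=E^\top(x\otimes y)$. Let $\mathcal T\subset\mathbb R^q$ be a fixed bounded set, and put $\varrho=\sup_{z\in\mathcal T}\|z\|$.

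Maximizing $\langle z,F(x,y)\rangle$ over $x$ gives $\sum_i|Z_i(z,y)|$, where $Z_i(z,y)=\sum_{j,u}E_{(i,j),u}y_jz_u$. These processes are independent, and $\mathbb E|Z_i|\le\sigma\sqrt{n_2}\,\varrho$. By (3),
$$\mathbb E\sup_{z,x,y}\langle z,F(x,y)\rangle\le\sigma n_1\sqrt{n_2}\,\varrho+2\,\mathbb E\sup_{z,y}\langle z,F(\varepsilon,y)\rangle .$$
Condition on $\varepsilon$ and repeat the argument for $y$, with new signs $\varepsilon'$. Both $n_1\sqrt{n_2}$ and $n_2\sqrt{n_1}$ are at most $\sqrt{pn}$, so
$$\mathbb E\sup_{z,x,y}\langle z,F(x,y)\rangle\le3\sigma\sqrt{pn}\,\varrho+4\,\mathbb E\sup_z\langle z,F(\varepsilon,\varepsilon')\rangle.\tag{7}$$
Also $\mathbb E\|F(\varepsilon,\varepsilon')\|\le\sigma\sqrt{pq}$. Taking $\mathcal T$ to be the unit ball proves (5). If $\mathcal T$ is a single point, the last term of (7) is zero.

For (6), select each row independently with probability $1/2$. Let $E'$ keep the selected rows and be zero elsewhere, and put $E''=E-E'$. The mean of $4E'E''^\top$ over the selection is $\operatorname{off}(EE^\top)$. By Jensen's inequality it suffices to bound
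$$4\,\mathbb E\max\langle F'(x,y),F''(x',y')\rangle$$
for each fixed selection, where $F'$ and $F''$ are built from the independent matrices $E'$ and $E''$.

Given $E''$, apply (7) to $E'$ with $\mathcal T$ the range of $F''$. By (5),
$$\mathbb E\max\langle F'(x,y),F''(x',y')\rangle\le\sigma^2p\,(9n+12\sqrt{nq})+4\,\mathbb E\max_{x',y'}\langle F'(\varepsilon,\varepsilon'),F''(x',y')\rangle.$$
Now condition on $F'(\varepsilon,\varepsilon')$ and apply (7) to $E''$ with this single point. The last term is at most $4\cdot3\sigma\sqrt{pn}\cdot\sigma\sqrt{pq}$. The total is at most $\sigma^2p(9n+24\sqrt{nq})$, which proves (6). ∎

For a matrix $E$ with such entries and at most $n$ rows and columns, the cases $n_2=1$ and $q=1$ of (5) give
$$\mathbb E\max_x\|E^\top x\|\le7\sigma n,\qquad\mathbb E\|E\|_{\infty\to1}\le7\sigma n^{3/2}.\tag{8}$$

### A.3 Joint embedding results

We first analyze Algorithm 1 deterministically. Write $Y=X+E$ and $N=\operatorname{off}(EE^\top)$. Let $Q$ be the projection onto the row space of $X$. For $0\preceq K\preceq\mathrm{Id}$, put
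$$\ell(K)=\langle XX^\top,\mathrm{Id}-K\rangle\ \ge\ \|(\mathrm{Id}-K)X\|_F^2 .$$

**Lemma 5.** *Suppose that some $K_*\in\mathcal K$ satisfies $K_*X=X$. Suppose also that every $K\in\mathcal K$ satisfies $0\preceq K\preceq\mathrm{Id}$, $\|K\|_F\le d$, $\max_eK_{ee}\le\gamma\le1/14$, and*
$$|\langle E,(\mathrm{Id}-K)X\rangle|\le a\sqrt{\ell(K)},\qquad|\langle N,K\rangle|\le b.$$
*Then, with $g=\|EQ\|_F^2+3d\|N\|_F$,*
$$\ell(K_L)\le7(a^2+b)+6\gamma g+2^{-L}\|X\|_F^2 .$$

*Proof.* Let $S=XX^\top+XE^\top+EX^\top$. Then $M_l=S+N+\Omega_l$, where $\Omega_l$ is diagonal and $\Omega_0=-\operatorname{Diag}(S)$. Write $|M|_1=\sum_e|M_{ee}|$, $\omega_l=|\Omega_l|_1$ and $\ell_l=\ell(K_l)$.

The inequality $\langle M_l,K_l-K_*\rangle\ge0$ gives $\ell_l\le2a\sqrt{\ell_l}+2b+\gamma\omega_l$. Hence
$$\ell_l\le4(a^2+b)+2\gamma\omega_l.\tag{9}$$

Put $K=K_l$ and $\mathcal L(M)=KM+MK-KMK=M-(\mathrm{Id}-K)M(\mathrm{Id}-K)$. The update reads
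$$\Omega_{l+1}=\operatorname{Diag}\big(-(\mathrm{Id}-K)S(\mathrm{Id}-K)+\mathcal L(N)+\mathcal L(\Omega_l)\big).$$
We bound the three terms using $|M_1M_2^\top|_1\le\|M_1\|_F\|M_2\|_F$, $XE^\top=X(EQ)^\top$ and $(K^2)_{ee}\le K_{ee}\le\gamma$:
$$|(\mathrm{Id}-K)S(\mathrm{Id}-K)|_1\le2\ell_l+\|EQ\|_F^2,\qquad|\mathcal L(N)|_1\le3d\|N\|_F,\qquad|\mathcal L(\Omega_l)|_1\le3\gamma\omega_l .$$
With (9), these give $\omega_{l+1}\le8(a^2+b)+g+\omega_l/2$. In the same way, $\omega_0\le2\|X\|_F^2+g$. Therefore
$$\omega_L\le16(a^2+b)+3g+2^{1-L}\|X\|_F^2,$$
and (9) completes the proof. ∎

Call the split *good* if $\|V_J^\top V_J-\pi\,\mathrm{Id}\|\le\pi/2$. Since
$$\mathbb E\|V_J^\top V_J-\pi\,\mathrm{Id}\|_F^2\le\pi\sum_i\|V_i\|^4\le\pi kd/n,$$
the split is good with probability at least $1-4kd/(\pi n)$. For a good split, both $V_I^\top V_I$ and $V_J^\top V_J$ dominate $(\pi/2)\mathrm{Id}$. The projections onto the column spaces of $V_I$ and $V_J$ then belong to $\mathcal F_I$ and $\mathcal F_J$.

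**Proposition 6.** *Suppose $\kappa\le1/14$ and $kd\le n$. Conditionally on a good split, either form of Algorithm 1 satisfies*
$$\mathbb E\,\langle\mathrm{Id}-\widehat\Pi,V_IGV_I^\top\rangle^{1/2}\le C\pi^{-5/2}\sqrt w .$$

*Proof.* Let $X=\mathbb EY$, $X_u=V_IR^{(u)}V_J^\top$ and $E_u=A^{(u)}_{IJ}-X_u$. The entries of $E$ are independent with variance at most $\rho$. Put $h=n\kappa=2k/\pi\ge d$.

We apply Lemma 5. The two projections above supply $K_*$. In both forms, $\|K\|_F^2\le\operatorname{tr}K\le d^2$ and $2^{-L}\|X\|_F^2\le\rho^2$. If $Y$ has $p$ rows and $q$ columns, then
$$\mathbb E\|EQ\|_F^2\le p\rho\operatorname{rank}X,\qquad \mathbb E\|N\|_F^2\le p^2q\rho^2.\tag{10}$$

*Vertex form.* Here $\gamma=\kappa$, $p\le n$, $q\le nm$ and $\operatorname{rank}X\le d$. We may take $a=a_1:=\|EQ\|_F$, so $\mathbb Ea_1^2\le nd\rho$. By (2) we may take $b=2\kappa\|N\|_{\infty\to1}$, and (6) with $n_2=1$ gives $\mathbb Eb\le Ch\tau'$. By (10) and $d\le\sqrt n$,
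$$\gamma\,\mathbb Eg\le4hd\rho\sqrt{nm}\le4h\tau'.$$
Hence $\mathbb E\sqrt{\ell(K_L)}\le C\sqrt{h\tau'}$.

*Edge form.* Here $\gamma=\kappa^2$, $p\le n^2$, $q=m$ and $\operatorname{rank}X\le d^2$. Thus $\gamma\,\mathbb Eg\le4h^2d^2\rho\sqrt m\le4h^4\tau$. Applying (2) first to $\Pi$ and then to $\Pi'$ gives
$$|\langle N,\Pi\otimes\Pi'\rangle|\le b:=4\kappa^2\max_{x,y,x',y'}(x\otimes y)^\top N(x'\otimes y').$$
By (6), $\mathbb Eb\le Ch^2\tau$.

It remains to find $a$. The matrix $K=\Pi\otimes\Pi'$ is dominated by both $\Pi\otimes\mathrm{Id}$ and $\mathrm{Id}\otimes\Pi'$. Therefore
$$\ell(K)\ge\sum_u\langle X_uX_u^\top,\mathrm{Id}-\Pi\rangle,\qquad\ell(K)\ge\sum_u\|X_u(\mathrm{Id}-\Pi')\|_F^2.\tag{11}$$
Decompose
$$\langle E,(\mathrm{Id}-K)X\rangle=\sum_u\langle E_u,(\mathrm{Id}-\Pi)X_u\rangle+\sum_u\langle E_u,\Pi X_u(\mathrm{Id}-\Pi')\rangle.$$
By (11), the first sum has modulus at most $a_1\sqrt{\ell(K)}$, with $a_1$ as in the vertex form.

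For the second sum, let $U$ be an orthonormal basis of the column space of $V_I$. Stacking the matrices $U^\top X_u$ vertically gives a matrix of rank at most $d$. Hence $U^\top X_u=O_uH$ for deterministic matrices $O_u\in\mathbb R^{d\times d}$ and $H\in\mathbb R^{d\times J}$ with $\sum_uO_u^\top O_u=\mathrm{Id}$. The second sum equals
$$\Big\langle\sum_uO_u^\top(\Pi U)^\top E_u,\ H(\mathrm{Id}-\Pi')\Big\rangle .$$
By (11), the right factor has Frobenius norm at most $\sqrt{\ell(K)}$. Each entry of $\Pi U$ has modulus at most $\sqrt\kappa$, because $(\Pi^2)_{ii}\le\kappa$. So, for every $\Pi\in\mathcal F_I$, the left factor has Frobenius norm at most
$$a_2:=\sqrt\kappa\sum_{i,j\le d}\max_{x\in\{\pm1\}^I}\Big\|\sum_u(O_u)_{ij}E_u^\top x\Big\|.$$
The matrix $\sum_u(O_u)_{ij}E_u$ has independent entries of variance at most $\rho s_{ij}^2$, where $s_{ij}^2=\sum_u(O_u)_{ij}^2$. Since $\sum_{ij}s_{ij}^2=d$, (8) gives
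$$\mathbb Ea_2\le7n\sqrt{\kappa\rho}\,d^{3/2}\le7h^2\sqrt\tau.$$
Taking $a=a_1+a_2$ in Lemma 5 yields $\mathbb E\sqrt{\ell(K_L)}\le Ch^2\sqrt\tau$.

*Conclusion.* In both forms,
$$\ell(K_L)\ge\sum_u\langle X_uX_u^\top,\mathrm{Id}-\widehat\Pi\rangle\ge\frac\pi2\,\langle V_IGV_I^\top,\mathrm{Id}-\widehat\Pi\rangle .$$
Substituting $h=2k/\pi$ proves the claim. ∎

### A.4 Proof of Theorem 1

**Level.** Under $H_0$, the variables $D_{ij}$, $i<j$, are independent and symmetric. Given the split and the absolute values $|D_{ij}|$, the matrices $D,D^{(1)},\dots,D^{(B)}$ are therefore independent and identically distributed. This gives $\mathbb P(p_0\le x)\le x$.

For $p_1$, condition also on all edges between $I$ and $J$. This fixes $\widehat\Pi$ and does not affect the joint law of the $I\times I$ blocks. Hence $\mathbb P(p_1\le x)\le x$, and a union bound proves (a).

**Power.** We may assume $kd/n\le1/256$, since otherwise (b) is trivial. Then $\kappa=4k/n\le1/64$. The split is good except with probability $8kd/n$, and we fix a good split.

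Since $B\ge4/\alpha$, the event $p_j>\alpha/2$ forces $T_j(D^{(b)})\ge T_j(D)$ for at least $B\alpha/4$ indices $b$. By Markov's inequality,
$$\mathbb P(p_j>\alpha/2)\le\frac4\alpha\,\mathbb P\big(T_j(D^{(1)})\ge T_j(D)\big).\tag{12}$$
This also holds conditionally on $\widehat\Pi$.

*The statistic $T_0$.* It is a norm of the $I\times J$ block. Take $a_i=\sqrt{n/k}\,\Delta V_i/r$ and $b_j=\sqrt{n/k}\,V_j$. Then
$$T_0(\mathbb ED)\ge\frac n{kr}\|V_I\Delta V_J^\top\|_F^2\ge\frac{nr}{16k}.$$
The $I\times J$ blocks of $D-\mathbb ED$ and $D^{(1)}$ each have independent centered entries of variance at most $2\rho$. Grothendieck's inequality and (8) give
$$\mathbb E\big[T_0(D^{(1)})+T_0(D-\mathbb ED)\big]\le C\sqrt\rho\,n^{3/2}.$$
If $T_0(D^{(1)})\ge T_0(D)$, the quantity in brackets is at least $T_0(\mathbb ED)$. Markov's inequality and (12) give $\mathbb P(p_0>\alpha/2)\le Ck\sqrt{n\rho}/(\alpha r)$.

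*The statistic $T_1$.* We may assume $r^2\ge\rho d$. By Proposition 6, outside an event of probability $C\sqrt w/\lambda_\Delta$,
$$\langle\mathrm{Id}-\widehat\Pi,V_IGV_I^\top\rangle\le\lambda_\Delta^2/256 .$$
Fix such a $\widehat\Pi$, and put $\Gamma=V_I\Delta V_I^\top$. By the definition of $\lambda_\Delta$,
$$\|(\mathrm{Id}-\widehat\Pi)\Gamma\|_F^2\le\langle\mathrm{Id}-\widehat\Pi,V_I\Delta^2V_I^\top\rangle\le r^2/256 .$$
Thus $\|\Gamma-\widehat\Pi\Gamma\widehat\Pi\|_F\le r/8$. We also have $\|\Gamma\|_F\ge r/4$ and $\|\operatorname{Diag}\Gamma\|_F^2\le r^2kd/n\le r^2/256$. Since $\mathbb ED_{II}=\operatorname{off}(\Gamma)$,
$$T_1(\mathbb ED)\ge(r/4-r/8-r/16)^2=r^2/256.\tag{13}$$

Write $T_1(D)=\sum_{e,e'}W_{ee'}D_eD_{e'}$, summing over unordered pairs $e,e'$ in $I$. Since $0\le T_1(D)\le2\sum_eD_e^2$ for all real symmetric hollow $D$, we have $0\preceq W\preceq2\,\mathrm{Id}$. For $e=\{i,j\}$, we have $W_{ee}\le4\widehat\Pi_{ii}\widehat\Pi_{jj}\le4\kappa^2$. Consequently
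$$\operatorname{tr}W\le2d^2,\qquad\|W\|_F^2\le4d^2,\qquad\|\operatorname{off}(W)\|\le2 .$$

Sign changes leave the terms with $e=e'$ fixed. So we may replace $T_1$ in (12) by
$$T^\circ(D)=\sum_{e\ne e'}W_{ee'}D_eD_{e'}.$$
Let $\theta_e=\mathbb ED_e$, so that $\|\theta\|^2\le r^2/2$. By (13),
$$\mathbb ET^\circ(D)\ge r^2/256-2\kappa^2r^2\ge r^2/512 .$$
The linear and quadratic parts of $T^\circ(D)$ in $D-\theta$ are uncorrelated, and $\mathbb ED_e^2\le2\rho$. Therefore
$$\operatorname{Var}T^\circ(D)\le8\rho\|\operatorname{off}(W)\theta\|^2+8\rho^2\|W\|_F^2\le16\rho r^2+32\rho^2d^2.$$
Similarly, $T^\circ(D^{(1)})$ has mean zero and variance at most $32\rho^2d^2$. Apply Chebyshev's inequality to both variables at the threshold $r^2/1024$:
$$\mathbb P\big(T_1(D^{(1)})\ge T_1(D)\big)\le C\Big(\frac\rho{r^2}+\frac{\rho^2d^2}{r^4}\Big)\le\frac{C\rho d}{r^2}.$$
With (12), this proves (b). ∎

Solving each optimization problem only to additive accuracy $n^{-2}$ changes only the constants. Indeed, $r\le n\rho$, so (b) is trivial unless $\rho\ge n^{-2}$. In that case the error adds at most $\rho$ to $b$ in Lemma 5 and to $T_0$.

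### A.5 Proof of Theorem 2

The upper bounds follow from Theorem 1, since $\lambda_\Delta\ge\lambda$ and $r\le n\rho$.

For the lower bounds, it suffices to find a null mixture and an alternative mixture in $\Theta(\lambda)$ at total variation distance less than $1-\alpha-\beta$. Let $s=\lfloor n/d\rfloor\ge n/(2d)$. Then $1/s\le k/n$ and $\lambda\le\sqrt m\,s\rho/8$. Both constructions use $ds$ vertices and leave the others isolated.

**Part (a).** Take $d$ blocks of size $s$, and let the columns of $V$ be their normalized indicators. Under the null, every graph has connectivity matrix $\mathbf B_0=(\rho/4)(\mathbf 1\mathbf 1^\top+\mathrm{Id})$ and score matrix $s\mathbf B_0$. Under the alternative, graph $t+1$ instead has connectivity matrix $\mathbf B_0+\delta\Xi$. Here $\Xi$ is a uniform symmetric sign matrix and $0<\delta\le\rho/4$.

Condition (1) holds. The unchanged graphs give $\lambda_{\min}(G)\ge(m-1)(s\rho/4)^2\ge\lambda^2$. The change has size $r=sd\delta$.

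There are at most $d^2$ pairs of blocks. Each contains at most $s^2$ possible edges, with null variance at least $\rho/8$. By (4) and $\cosh x\le e^{x^2/2}$,
$$1+\chi^2\le\cosh(8s^2\delta^2/\rho)^{d^2}\le\exp\big(32r^4/(\rho d)^2\big).$$
Take $r=c\min\{\sqrt{\rho d},n\rho\}$. For small $c$, we have $\delta\le\rho/4$ and $\chi^2$ is as small as required.

**Part (b).** Take one block of size $2s$ and $d-2$ blocks of size $s$. Let $P_0$ equal $\rho/2$ within blocks and zero elsewhere. Let $\mathbb Q_0$ be the law under which every graph has probability matrix $P_0$.

Divide the first block into $s$ pairs. On each pair, let the vector $z$ equal $(1,-1)$ or $(-1,1)$, independently and uniformly. Set $z=0$ elsewhere. Let $\xi_u$, $u\ne t+1$, be independent uniform signs. For $\delta=\lambda/(2s\sqrt m)\le\rho/16$ and $0\le\eta\le\rho/4$, define
$$P^{(u)}=P_0+\delta\xi_u\,zz^\top\quad(u\ne t+1),\qquad P^{(t+1)}=P_0+(\delta+\eta)\xi_t\,zz^\top .$$
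Call the resulting mixture $\mathbb M_\eta$.

The vector $z$ is orthogonal to the $d-1$ block indicators. Normalizing these $d$ vectors gives $V$ with $\|V_i\|^2\le1/s$, so (1) holds. The score matrices are diagonal, and
$$\lambda_{\min}(G)\ge\min\{ms^2\rho^2/4,\ 4ms^2\delta^2\}=\lambda^2 .$$
Thus $\mathbb M_\eta$ is a mixture over $\Theta(\lambda)$ with $r=2s\eta$, and $\mathbb M_0$ is a null mixture.

We compare both mixtures with $\mathbb Q_0$. For independent copies $z,z'$,
$$S:=\sum_{i<j}z_iz_jz_i'z_j'=2\zeta^2-s,$$
where $\zeta$ is a sum of $s$ independent uniform signs. In particular $|S|\le2s^2$. Put
$$v=\frac\rho2\Big(1-\frac\rho2\Big)\ge\frac\rho4,\qquad a=\frac{\delta^2}{v}\le\frac{\lambda^2}{s^2m\rho},\qquad a'=\frac{\delta^2+(\delta+\eta)^2}{v}\le3a+\frac{8\eta^2}{\rho}.$$
Average (4) over the signs $\xi,\xi'$, and use $\log\cosh x\le\min\{|x|,x^2/2\}$. This gives
$$1+\chi^2(\mathbb M_\eta\|\mathbb Q_0)\le\mathbb E\big[\cosh(aS)^{m-2}\cosh(a'S)\big]\le\mathbb Ee^{b|S|},\qquad b=\min\{ma,\ ms^2a^2\}+a'.$$
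We have $|S|\le2\zeta^2+s$, and $\mathbb Ee^{x\zeta^2}\le(1-2xs)^{-1/2}$ for $0\le x<1/(2s)$. Hence, if $bs<1/4$,
$$1+\chi^2(\mathbb M_\eta\|\mathbb Q_0)\le e^{bs}(1-4bs)^{-1/2}.$$

It remains to make $bs$ small. From the bounds on $a$ and $a'$,
$$bs\le\min\Big\{\frac{\lambda^2}{s\rho},\ \frac{\lambda^4}{sm\rho^2}\Big\}+\frac{3\lambda^2}{sm\rho}+\frac{2r^2}{s\rho}.$$
The hypothesis gives $\lambda^2\le c\tau/d\le4c\rho\max\{s,\sqrt{ms}\}$. So, for $c\le1/4$, the first two terms sum to at most $16c$. Choose $\eta$ so that
$$r=2c\min\{\sqrt{s\rho},s\rho\}\ \ge\ \frac cd\min\{\sqrt{n\rho},n\rho\}.$$
Then $\eta\le\rho/4$, and $bs\le16c+8c^2$ both for this $\eta$ and for $\eta=0$. For small $c$, each of $\mathbb M_0$ and $\mathbb M_\eta$ is at total variation distance less than $(1-\alpha-\beta)/2$ from $\mathbb Q_0$. The triangle inequality completes the proof. ∎

### A.6 Proof of Theorem 3

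The level statement follows as for $p_1$.

**The embedding.** The assumptions give $\pi n\to\infty$ and $\kappa=o(\sqrt\rho)$, so the split is good with probability tending to one. Extend $\widehat\Pi$ and $\widehat V$ by zeros on $J$. For a good split, $\|V_J\|_F^2\le3\pi d/2$. Since $\|\widehat\Pi\|_F^2\le d$, Proposition 6 gives
$$\|\widehat\Pi-VV^\top\|_F^2\le2\langle\mathrm{Id}-\widehat\Pi,VV^\top\rangle\le3\pi d+\frac{2\langle\mathrm{Id}-\widehat\Pi_{II},V_IGV_I^\top\rangle}{\lambda_{\min}(G)}=o_P(1).$$
The block $D_{II}$ is independent of the embedding, given the split. It therefore suffices to prove the limits conditionally, along any sequence of splits and embeddings with $\|\widehat\Pi-VV^\top\|_F\to0$.

Along such a sequence, the $d$ leading eigenvalues of $\widehat\Pi$ tend to one. Eventually $\widehat V\widehat V^\top\preceq2\widehat\Pi$, and so
$$\max_e\|\psi_e\|_F\le4\kappa=o(\sqrt\rho).$$
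The matrix $\widehat V\widehat V^\top$ is the rank-$d$ projection nearest to $\widehat\Pi$, so $\|\widehat V\widehat V^\top-VV^\top\|_F\to0$. The statistic $T_2$ does not depend on the choice of orthonormal basis. We may thus assume $\|\widehat V-V\|_F\to0$.

**Means and covariances.** Consider the linear maps $M\mapsto\widehat V^\top M\widehat V$ and $M\mapsto V^\top MV$. Their difference tends to zero in operator norm, for the Frobenius norms on both sides. Edge variances are at most $2\rho$, so $\Sigma\preceq4\rho\,\mathrm{Id}$ and hence $r=O(\sqrt\rho)$. Also $\|\operatorname{Diag}(V\Delta V^\top)\|_F\le r\sqrt{kd/n}$. It follows that
$$\mathbb EZ=\Delta+o(\sqrt\rho),\qquad\operatorname{Cov}Z=\Sigma+o(\rho).$$
Moreover,
$$\|\mathbb E\widehat\Sigma-\operatorname{Cov}Z\|\le\sum_e(\mathbb ED_e)^2\|\psi_e\|_F^2=o(\rho).$$
Since $\sum_e\|\psi_e\|_F^2\le2d^2$, we also have
$$\mathbb E\|\widehat\Sigma-\mathbb E\widehat\Sigma\|_F^2\le2\rho\sum_e\|\psi_e\|_F^4=O(\rho\kappa^2)=o(\rho^2).$$
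Thus $\widehat\Sigma=\Sigma+o_P(\rho)$. Sign changes leave $\widehat\Sigma$ fixed.

**The limits.** Let $Z^{(1)}$ and $Z^{(2)}$ be computed from $D^{(1)}$ and $D^{(2)}$. They are centered and have covariance $\mathbb E\widehat\Sigma$. The three vectors $Z,Z^{(1)},Z^{(2)}$ are mutually uncorrelated. Jointly they form a sum of independent terms, each uniformly $o(\sqrt\rho)$.

By the Lindeberg central limit theorem and $\Sigma\succeq c_0\rho\,\mathrm{Id}$, the statistics $T_2(D)$, $T_2(D^{(1)})$ and $T_2(D^{(2)})$ converge jointly. Their limits are independent, with laws $\chi_f^2(\nu)$, $\chi^2_f$ and $\chi^2_f$.

We finish with the argument of Hoeffding (1952). Let $\bar F$ be the survival function of $\chi^2_f$. For each $x$, the fraction of indices $b$ with $T_2(D^{(b)})\ge x$ has mean tending to $\bar F(x)$ and variance tending to zero. By monotonicity and the continuity of $\bar F$, the convergence in probability is uniform in $x$. Hence $p_2=\bar F(T_2(D))+o_P(1)$, which gives the stated power. ∎
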